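# Traps at Infinity: Gradient Descent Can Fail Where the Maximum Principle Is Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** When deep learning is posed as a control problem and the layers are rich enough, every solution of Pontryagin's maximum principle (PMP) is a global minimizer. It has been unknown whether gradient descent then reaches the minimal loss for almost all data and initializations. We prove that it need not. For a continuous-depth tanh residual network with softmax loss and trained outer weights, the loss stays away from its infimum forever on an open set of inner weights, inputs and initializations, the zero initialization included. For networks with trained gates, the same happens with the square loss and two samples in every dimension $d\ge2$. At finite depth the tanh example needs a number of iterations exponential in the depth. A version of this bound, robust to inverse-polynomial perturbations, holds when all weights are trained. Finally, we show that moving the terminal condition of the co-state gives an algorithm that converges linearly from every initialization.

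## 1. Introduction

E (2017) and Li et al. (2018) recast the training of residual networks as an optimal control problem. One aim was to obtain algorithms with rigorous guarantees. Another was to understand how training becomes stuck in slow regions of the loss landscape. Li et al. solved the PMP by a method of successive approximations (MSA) and proved convergence to a necessary condition for optimality. Whether the loss tends to its infimum was left open.

Much of the gap has since been closed. If the layers are rich enough, there are no spurious stationary points (Lu et al., 2020; Barboni et al., 2022). Gradient descent then succeeds if the initial loss is small or the weights stay bounded. Barboni et al. (2022, Section 4.2) leave as an open question why it so often succeeds without these conditions. The familiar failures either require exceptional data or concern networks that cannot fit the data at all. Since gradient descent avoids strict saddles almost surely (Lee et al., 2016), it is natural to conjecture that failure is confined to a null set.

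This paper disproves that conjecture for networks whose layers are linear in their parameters, the class studied by Barboni et al. The weights diverge along a ray whose vector field has a sink. Samples with different labels fall into the sink and are merged faster than their gradients can separate them. This process is stable under perturbation of the data, the layers and the initialization. We call it a *trap at infinity*.

We construct traps for classification (Theorem 5) and for regression (Theorem 6). The first also gives lower bounds exponential in the depth, including one for fully trained two-layer blocks (Theorem 9). A modified MSA with the same cost per iteration avoids the traps (Theorem 8). The open sets we construct are small, and we do not claim that traps are common in practice.

Section 2 sets up the problem and recalls why the PMP is sufficient. Section 3 constructs the traps and the modified algorithm in continuous time, and Section 4 treats finite depth. Earlier work is discussed in Section 5 and open questions in Section 6.

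## 2. Training as a Control Problem

Let $\Theta$ be a Hilbert space of layer parameters and let $\mathcal U=L^2([0,1];\Theta)$. We write $\|\cdot\|$ for $L^2$ norms in time and $|\cdot|$ for norms at a fixed time. Given distinct inputs $x^1,\dots,x^K\in\mathbb R^d$ and smooth convex losses $\Phi_i$, training means minimizing

$$J(\theta)=\sum_{i=1}^K\Phi_i(X^i_1),\qquad \dot X^i_t=F(X^i_t)\theta_t,\quad X^i_0=x^i, \tag{1}$$

where each $F(x):\Theta\to\mathbb R^d$ is linear. The main example is the two-layer residual block

$$F(x)A=A\phi(x),\qquad \phi(x)=\tanh(Wx+b), \tag{2}$$

in which $A\in\mathbb R^{d\times m}$ is trained and $(W,b)$ is fixed. Other examples are gated sums $\sum_j\theta_jF_j(x)$ of fixed vector fields (Cuchiero et al., 2020) and reproducing kernel Hilbert spaces of vector fields (Barboni et al., 2022).

Let $\mathcal C\subset(\mathbb R^d)^K$ be the set of configurations of distinct points. The following assumptions describe smooth, rich layers.

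- **(A1)** $F$ and its first three derivatives are continuous and bounded.
- **(A2)** For every $z\in\mathcal C$, the map $\theta\mapsto(F(z^i)\theta)_{i\le K}$ is onto.

The block (2) satisfies (A2) for almost every $(W,b)$ once $m\ge K(d+1)$; see Appendix C.

### 2.1 Sufficiency of the Maximum Principle

The Hamiltonian is $H(x,p,\theta)=\sum_ip^i\cdot F(x^i)\theta$, and the co-state solves

$$\dot P_t=-\nabla_xH(X_t,P_t,\theta_t),\qquad P^i_1=-\nabla\Phi_i(X^i_1). \tag{3}$$

The PMP requires $\theta_t$ to maximize $H(X_t,P_t,\cdot)$ for almost every $t$. As $H$ is linear in $\theta$, this amounts to the vanishing of

$$\nabla J(\theta)_t=-\sum_iF(X^i_t)^*P^i_t. \tag{4}$$

The next fact is essentially that of Barboni et al. (2022).

**Proposition 1.** *Assume (A1)–(A2). If $\theta$ satisfies the PMP, then $X^i_1$ minimizes $\Phi_i$ for every $i$. If $d\ge2$, then $\inf J=\sum_i\inf\Phi_i$.*

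*Proof.* The right side of (4) is continuous in $t$, so it vanishes at $t=1$. Flows are injective, so $X_1\in\mathcal C$, and (A2) gives $P_1=0$. For $d\ge2$, Theorem 8 below shows that every point of the dense set $\mathcal C$ is reached. ∎

## 3. Method of Successive Approximations

### 3.1 Proximal MSA

A nonzero linear Hamiltonian has no maximum, so the maximization step must be regularized. We use the proximal term of Lyubushin (1982).

> **Algorithm 1 (Proximal MSA).** Given $\theta^0\in\mathcal U$ and $\eta>0$, repeat for $k=0,1,\dots$
> 1. Solve the state equation in (1) with control $\theta^k$.
> 2. Solve the co-state equation (3).
> 3. For each $t$, set $\theta^{k+1}_t=\arg\max_\theta\big\{H(X_t,P_t,\theta)-\frac1{2\eta}|\theta-\theta^k_t|^2\big\}$.

By (4), this is exactly gradient descent: $\theta^{k+1}=\theta^k-\eta\nabla J(\theta^k)$.

Some bad data are unavoidable. Take two samples with the square loss and labels $\pm\omega$, where $|\omega|=1$, and fix $k$. The sphere map $\omega\mapsto(X^1_t-X^2_t)/|X^1_t-X^2_t|$ is constant at $t=0$, so it has degree zero at $t=1$. Hence $(X^1_1-X^2_1)\cdot\omega\le0$ for some $\omega$. The meaningful question is whether training can fail forever on an *open* set.

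### 3.2 A Trapping Estimate

In our examples the iterates follow a ray $rS$, where $S\in\Theta$ does not depend on $t$ and the field $F(\cdot)S$ has a sink. A flow of strength $r$ forgets its past in time $1/r$. It therefore tolerates $L^2$ deviations from the ray up to a small multiple of $\sqrt r$.

Throughout, $r\ge0$ and $\rho=1+r$. The positive constants $C,c$ do not depend on $r$ or on the small parameter $\epsilon$. If $\beta\ge0$ and $\|\beta\|\le C\epsilon\sqrt\rho$, then for every interval $I$ and time $t$, the Cauchy–Schwarz inequality gives

$$\int_I\beta\le C\epsilon(1+r|I|),\qquad\int_0^1e^{-cr|t-s|}ds\le\frac C\rho,\qquad\int_0^1e^{-cr|t-s|}\beta_s\,ds\le C\epsilon. \tag{5}$$

**Lemma 2 (Flow near a sink).** *Let all eigenvalues of $M$ have real part below $-2\lambda<0$. Fix $C_0\ge1$ and a ball around the origin, on which $C^2$ norms are taken. Let $\dot X_t=rv(X_t)+\nu_t(X_t)$, where*

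$$|v|_{C^2}\le C_0,\qquad|v(0)|+|Dv(0)-M|+|X_0|\le C_0\epsilon^2,\qquad\int_0^1|\nu_t|_{C^2}^2dt\le C_0\epsilon^2\rho. \tag{6}$$

*Write $\Pi_{t,s}=\partial X_s/\partial X_t$ for $t\le s$, and $\Pi_t=\Pi_{t,1}$. For $\epsilon$ small enough, the following hold uniformly in $r$.*

*(a) $|X_t|\le C\epsilon$. If $v(0)=0$, then also $\|X\|\le C\epsilon/\sqrt\rho$.*

*(b) $|\Pi_{t,s}|\le Ce^{-\lambda r(s-t)}$ and $|\Pi_t-I|\le C(\epsilon+r(1-t))$.*

*(c) $\big|X_1-\int_0^1\Pi_t\nu_t(X_t)\,dt\big|\le C\epsilon^2$.*

*(d) If $X'$ is a second such solution, then $|X_t-X'_t|\le Ce^{-\lambda rt}|X_0-X_0'|$ and $|\Pi_t-\Pi'_t|\le C\rho e^{-\lambda r}|X_0-X_0'|$.*

*(e) If $\nu$ is replaced by $\nu+\sigma\tilde\nu$ with $\int|\tilde\nu_t|_{C^2}^2dt\le1$, then $|\partial_\sigma^2X_1|\le C$ at $\sigma=0$.*

*Proof.* See Appendix A. ∎

We shall split the descent direction into two parts. One pulls the position $Z$ of the merged samples towards the minimum of their total loss $\Psi$. The other, $V$, drives the weights along the ray. The next lemma says that the first part never destroys the sink, however long training lasts.

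**Lemma 3 (Trapping).** *Let $\Psi$ be smooth with $\nabla\Psi(0)=0$ and $\nabla^2\Psi(0)\succ0$. There is $c_0>0$, depending only on $\Psi$, with the following property. Let $S\in\mathcal U$ and $Z:\mathcal U\to\mathbb R^d$. Let $\kappa\ge1+\|S\|$, $\epsilon\le c_0\kappa^{-3}$ and $\eta\le c_0\kappa^{-2}$. Consider sequences*

$$\theta^{k+1}=\theta^k+\eta\big(V_k-L_k^*\nabla\Psi(Z_k)\big),\qquad r_{k+1}=r_k+\eta q_k, \tag{7}$$

*with $Z_k=Z(\theta^k)$, $L_k=DZ(\theta^k)$, $r_0=0$ and $\|\theta^0\|\le\epsilon^2$. Put $\Delta_k=\theta^k-r_kS$, and call step $k$ trapped if $r_k\ge0$ and $\|\Delta_k\|\le\epsilon\sqrt{\rho_k}$. Suppose that every trapped step $k<k_1$ satisfies, with the index omitted:*

- *(T1) $|Z|\le\kappa\epsilon$, $\ |L\Delta-Z|\le\kappa\epsilon^2$, $\ (\kappa\rho)^{-1}I\preceq LL^*\preceq\kappa\rho^{-1}I$, and $\|D^2Z\|\le\kappa$ within distance $\epsilon$ of $\theta$;*
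- *(T2) $0\le q\le\kappa\epsilon^3/\rho$, $\ \|V\|\le\kappa q$, $\ |LV|\le\kappa\epsilon q/\rho$, and $\langle V-qS,\Delta\rangle\le\kappa\epsilon^3q$.*

*Then all steps $k\le k_1$ are trapped. If $k_1=\infty$ and $q_k\to0$, then $Z_k\to0$.*

*Proof.* See Appendix B. ∎

### 3.3 A Trap for Classification

Take $d=4$ and five classes $y\in\{0,\dots,4\}$. The final state gives the logits of classes $1,\dots,4$, and class $0$ has logit $x_0:=0$. The softmax loss is

$$\Phi(x,y)=\log\Big(1+\sum_{j=1}^4e^{x_j}\Big)-x_y.$$

We need a network that sends four samples to infinity, each in a direction favourable to its class, and attracts everything near the origin.

**Lemma 4.** *For arbitrarily large $m$ there are $\bar W\in\mathbb R^{m\times4}$, $\bar b\in\mathbb R^m$ and $S\in\{\pm1\}^{4\times m}$ with the following properties. Put $s_i=S^\top e_i$, $\omega_i=Ss_i$ and $\bar\phi(x)=\tanh(\bar Wx+\bar b)$.*

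- *(F1) $e_i\cdot\omega_i=m$, and $e_j\cdot\omega_i\le-1$ for $j\ne i$.*
- *(F2) $\bar W\omega_i$ has no zero entry, and its sign vector is $s_i$.*
- *(F3) $\bar\phi(0)\neq0$, $S\bar\phi(0)=0$, and all eigenvalues of $M=SD\bar\phi(0)$ have real part below $-2(m+2)$.*

*Proof.* See Appendix C. ∎

**Theorem 5.** *Consider the network (2) with the softmax loss and nine samples, labelled $1,2,3,4,0,1,2,3,4$. For arbitrarily large $m$ there are numbers $\delta,\eta_0>0$ and a nonempty open set of inner weights and inputs on which the following holds. If $\|A^0\|<\delta$ and $0<\eta\le\eta_0$, then Algorithm 1 satisfies*

$$J(A^k)\ge8\ \text{ for all }k,\qquad J(A^k)\to5\log5,\qquad\|A^k\|\to\infty.$$

*Almost everywhere in this open set, (A1)–(A2) hold, $J$ has no stationary point, and $\inf J=0$.*

*Proof.* The last sentence follows from Proposition 1 and Appendix C, taking $m\ge45$.

Use the weights of Lemma 4 and put $\lambda=m+2$. By (F2) there is $c_1\in(0,\frac12]$ such that, for $(W,b)$ near $(\bar W,\bar b)$ and all $\tau\ge0$,

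$$|x-\tau\omega_i|\le c_1\tau\ \Longrightarrow\ |\phi(x)-s_i|+(1+|x|)\,|\tanh'(Wx+b)|\le Ce^{-c_1\tau}. \tag{8}$$

Set $\delta=\epsilon^3$ and $R=c_1^{-1}\log(1/\delta)\ge1$. The open set is given by

$$|W-\bar W|+|b-\bar b|<\delta,\qquad|x^i-R\omega_i|<\delta\ \ (i\le4),\qquad|x^i|<\delta e^{-mR}\ \ (i\ge5). \tag{9}$$

Suppose that $A=rS+\Delta$ with $\|\Delta\|\le\epsilon\sqrt\rho$. We verify (T1)–(T2) with a constant $\kappa$ that does not depend on $\epsilon$.

*Step 1: the five inner samples.* Let $X$ be the trajectory of the input $0$. Put $Z=X_1$ and $\Psi=\sum_y\Phi(\cdot,y)$. The convex function $\Psi$ has a nondegenerate minimum at $0$, with value $5\log5>8$.

By (F3), Lemma 2 applies with $v=S\phi$ and $\nu_t=\Delta_t\phi$. It also applies to all controls within distance $\epsilon$ of $A$. We have

$$LB=\int_0^1\Pi_tB_t\phi(X_t)\,dt,\qquad LL^*=\int_0^1|\phi(X_t)|^2\,\Pi_t\Pi_t^\top dt.$$

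Here $|\phi(X_t)|\ge c$, and $|\Pi_t-I|\le\frac12$ when $1-t\le c/\rho$. Thus parts (a), (b), (c) and (e) of the lemma give (T1).

The gradient of the loss of sample $i$ is $(\Pi^i_t)^\top\nabla\Phi_i(X^i_1)\phi(X^i_t)^\top$. For $i\ge5$, replace each factor by its value along $X$. Parts (b) and (d) give

$$\Big\|\sum_{i\ge5}\nabla_A\Phi_i(X^i_1)-L^*\nabla\Psi(Z)\Big\|\le C\delta\rho\,e^{-mR-(m+2)r}. \tag{10}$$

*Step 2: the four outer samples.* Fix $i\le4$. Put $\tau_t=R+rt$ and $Y_t=X^i_t-\tau_t\omega_i$. Since $\omega_i=Ss_i$,

$$\dot Y_t=\Delta_ts_i+A_t\big(\phi(X^i_t)-s_i\big).$$

By (5), $\int_t^1|A_s|e^{-c_1\tau_s}ds\le Ce^{-c_1\tau_t}=C\delta e^{-c_1rt}$. As long as $|Y_t|\le c_1\tau_t$, (8) therefore gives $|Y_t|\le C\epsilon(1+rt)<c_1\tau_t$. So (8) applies at all times, and

$$X^i_1=(R+r)\omega_i+\int_0^1\Delta_ts_i\,dt+O(\delta),\qquad|\Pi^i_t-I|+|\phi(X^i_t)-s_i|\le C\delta e^{-c_1rt}.$$

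Let $q^i=\exp(-e_i\cdot X^i_1)$. By (F1),

$$\log q^i=-m(R+r)-\langle e_is_i^\top,\Delta\rangle+O(\delta),\qquad\text{hence}\qquad|\log q^i+m(R+r)|\le\rho. \tag{11}$$

The other coordinates of $X_1^i$ are at most $-(R+r)/2$. Consequently $-\nabla\Phi_i(X^i_1)=q^i\big(e_i+O(e^{-(R+r)/2})\big)$, and

$$\big\|\nabla_A\Phi_i(X^i_1)+q^ie_is_i^\top\big\|\le C\delta q^i/\sqrt\rho. \tag{12}$$

*Step 3: condition (T2).* Let $q$ be the mean of $q^1,\dots,q^4$. By (11),

$$e^{-m(R+r)-\rho}\le q\le\delta e^{-r}. \tag{13}$$

The right side of (10) is thus at most $C\delta q/\sqrt\rho$. Together with (12), this gives $-\nabla J=V-L^*\nabla\Psi(Z)$, where

$$V=\sum_{i\le4}q^ie_is_i^\top+\mathcal E,\qquad\|\mathcal E\|\le C\delta q/\sqrt\rho.$$

In particular $\|V\|\le Cq$. Since $S\bar\phi(0)=0$, we have $|s_i\cdot\phi(X_t)|\le C\epsilon$, and hence $|LV|\le C\epsilon q/\rho$. Finally, use $S=\sum_ie_is_i^\top$, $\sum_i(q^i-q)=0$ and (11):

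$$\langle V-qS,\Delta\rangle=-\sum_{i\le4}(q^i-q)(\log q^i-\log q)+O(\delta q)\le C\delta q.$$

*Step 4: conclusion.* Fix $\epsilon\le c_0\kappa^{-3}$ small enough for the estimates above, and put $\eta_0=c_0\kappa^{-2}$. By Lemma 3, every step is trapped. The lower bound in (13) forces $r_k\to\infty$. Hence $\|A^k\|\to\infty$, $q_k\to0$ and $Z_k\to0$.

The losses of the outer samples lie between $0$ and $Cq_k$. By Lemma 2(d), those of the inner samples sum to $\Psi(Z_k)+O(\delta e^{-\lambda r_k})$. Both claims about $J$ follow. ∎

The predicted class probabilities of the inner samples tend to the uniform distribution. The same proof allows any equal number of inner samples per class, with $\Psi$ multiplied by that number. A single layer $x\mapsto x+A\phi(x)$ with the same features has a convex loss with infimum zero, so the failure is caused by depth. Since the bound $J\ge8$ is uniform in $\eta$, it also holds for gradient flow.

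### 3.4 A Trap for Regression

In the next example minimizers exist and the labels range over an open set. Two samples drive their own collapse.

Let $d\ge2$ and $M=-\operatorname{diag}(1,2,\dots,2)$. Let $\Theta=\mathbb R\times\mathbb R^d\times\Theta'$, where $\Theta'$ is any Hilbert space. The reference layer consists of a gate and a bias:

$$\bar F(x)(\alpha,\mu,\theta')=\alpha Mx+\mu.$$

This layer cannot reverse the order of two samples along $e_1$. Arbitrarily small perturbations of it satisfy (A2) and can do so. Gradient descent never finds the reversal.

**Theorem 6.** *There are $\delta,\eta_0>0$, depending only on $d$, with the following property. Let $F$ be within $\delta$ of $\bar F$ in $C^3$ on the unit ball. Take two samples $(x^\pm,y^\pm)$ with losses $\frac12|\cdot-y^\pm|^2$, where*

$$|x^\pm|<\delta,\qquad x^+-x^-=2\ell_0(1,\zeta_0),\quad\ell_0>0,\quad|\zeta_0|<\delta,\qquad|y^\pm\pm e_1|<\delta.$$

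*If $\|\theta^0\|<\delta$ and $0<\eta\le\eta_0$, then under Algorithm 1 the loss stays above $\frac14|y^+-y^-|^2$ and converges to this value. Both outputs converge to $\frac12(y^++y^-)$, and $\|\theta^k\|\to\infty$.*

*Proof.* Again put $\delta=\epsilon^3$. Write $X^\pm=\xi\pm z$ and $y^\pm=\bar y\mp y$, so that $|\bar y|<\delta$ and $|y-e_1|<\delta$. With subscripts denoting time,

$$J=|\xi_1-\bar y|^2+|y|^2+2y\cdot z_1+|z_1|^2.$$

*Step 1: coordinates.* Put $z=\ell(1,\zeta)$ and $Y=(\xi,\ell,\zeta)$. Then $\dot z=\ell\,\Gamma(Y)\theta$, where

$$\Gamma(Y)\theta=\frac12\int_{-1}^1D(F\theta)(\xi+\sigma z)\,(1,\zeta)\,d\sigma.$$

Denote the first component of $\Gamma(Y)\theta$ by $\langle a(Y),\theta\rangle$ and the others by $\Gamma_\perp(Y)\theta$. We obtain a system $\dot Y=\mathcal F(Y)\theta$:

$$\dot\xi=\tfrac12\big(F(\xi+z)+F(\xi-z)\big)\theta,\qquad\dot\ell=\ell\langle a,\theta\rangle,\qquad\dot\zeta=\Gamma_\perp\theta-\zeta\langle a,\theta\rangle.$$

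When $F=\bar F$, we have $a=(-1,0,0)$ and $\mathcal F(Y)\theta=\alpha\hat MY+(\mu,0,0)$, with $\hat M=\operatorname{diag}(M,-I_d)$. In general, $a$ and $\mathcal F$ differ from these by $O(\delta)$ in $C^2$ on $\{|Y|\le\frac14\}$.

*Step 2: the ray.* Consider the function $\frac12|a(Y)+\mathcal F(Y)^*Q|^2$ of $(Y,Q)\in\mathbb R^{4d}$. When $F=\bar F$, it equals

$$\tfrac12(1-Q\cdot\hat MY)^2+\tfrac12|Q_\xi|^2,$$

which has a nondegenerate critical point at the origin. By the inverse function theorem, the perturbed function has a critical point $(Y_*,Q_*)=O(\delta)$. Define

$$G(Y)=a(Y)+\mathcal F(Y)^*Q_*,\qquad S=-G(Y_*)=(1,0,0)+O(\delta).$$

The first two derivatives of $G$ are $O(\delta)$. Criticality says that

$$\mathcal F(Y_*)S=0,\qquad\nabla_Y\langle G,S\rangle(Y_*)=0. \tag{14}$$

*Step 3: condition (T1).* Let $\theta=rS+\Delta$ with $\|\Delta\|\le\epsilon\sqrt\rho$. Apply Lemma 2 to $Y-Y_*$, with the matrix $\hat M$ and the fields $v=\mathcal FS$ and $\nu_t=\mathcal F\Delta_t$. By (14),

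$$|Y_t-Y_*|\le C\epsilon,\qquad\|Y-Y_*\|\le C\epsilon/\sqrt\rho.$$

Take $Z=\xi_1-\bar y$ and $\Psi(Z)=|Z|^2$. Then $(L^*p)_t=\mathcal F(Y_t)^*\Pi_t^\top(p,0,0)$. Its $\mu$-component has norm at least $|p|/2$ when $1-t\le c/\rho$. This gives the lower bound on $LL^*$, and Lemma 2 gives the rest of (T1). By (14), we also have $|LS|\le C\epsilon/\rho$.

*Step 4: condition (T2).* Put $q=2y\cdot z_1$, which is comparable to $\ell_1$. Since

$$\log(\ell_1/\ell_0)=\int_0^1\langle a(Y_t),\theta_t\rangle\,dt=-r+O(\epsilon\rho),$$

we have $c\,\ell_0e^{-2r}\le q\le C\delta e^{-r/2}$.

Up to a constant, $\log q$ is this integral plus $\psi(Y_1)$, where $\psi(Y)=\log(y\cdot(1,\zeta))$. Hence $(\nabla\log q)_t=a(Y_t)+\mathcal F(Y_t)^*Q_t$, with the co-state

$$-\dot Q_t=D(\mathcal F\theta_t)(Y_t)^\top Q_t+\nabla_Y\langle a,\theta_t\rangle(Y_t),\qquad Q_1=\nabla\psi(Y_1)=O(\delta).$$

The difference $Q-Q_*$ solves the same linear equation with source $\nabla_Y\langle G,\theta_t\rangle(Y_t)$. By (14), this source is at most $C\delta(r|Y_t-Y_*|+|\Delta_t|)$, so its $L^2$ norm is at most $C\delta\sqrt\rho$. Lemma 2(b) and Young's convolution inequality give $\|Q-Q_*\|\le C\delta/\sqrt\rho$. Therefore

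$$\|\nabla\log q+S\|\le\|G(Y)-G(Y_*)\|+C\|Q-Q_*\|\le C\delta/\sqrt\rho.$$

The same computation with $\psi=\frac12\log(1+|\zeta|^2)$ gives $\|\nabla\log|z_1|\|\le C$. Thus $\|\nabla|z_1|^2\|\le Cq^2\le C\delta q/\sqrt\rho$. It follows that $V=-\nabla(q+|z_1|^2)$ satisfies $\|V-qS\|\le C\delta q/\sqrt\rho$. With the bound on $LS$, this proves (T2).

Choose $\epsilon$ and $\eta_0$ as in Lemma 3. All steps are then trapped, so $q_k>0$ and $J>|y|^2$. The bounds on $q$ give $r_k\to\infty$ and $q_k\to0$. Hence $z_1\to0$ and $Z_k\to0$. ∎

**Corollary 7.** *Let $d\ge2$. In both of the following cases, Algorithm 1 fails on an open set of two-sample regression problems, for all small initializations and step sizes.*

*(i) The layers are $\alpha F_0+g$. Here $F_0$ is a smooth, compactly supported field equal to $Mx$ on the unit ball, and $g$ ranges over the Gaussian kernel space of a sufficiently large bandwidth. This family satisfies (A1)–(A2) for every $K$.*

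*(ii) The layers are $\sum_{j\le m}\theta_jF_j$ with $m\ge d+1$, and the coordinates of the $F_j$ are independent centred Gaussian fields with covariance $e^{-|x-x'|^2/2}$. Here the conclusion holds with probability one.*

*Proof.* (i) At bandwidth $\sigma$, the feature map is within $O(1/\sigma)$ of a constant unit vector in $C^3$ on the unit ball. The components of $g$ along this vector serve as $\mu$. Strict positive definiteness of the Gaussian kernel gives (A2).

(ii) The kernel space contains every polynomial multiple of $e^{-|x|^2/2}$, so the law of the fields has full support in $C^3$ of the ball. The hypothesis of Theorem 6 thus holds with positive probability. The fields are stationary and ergodic, so almost surely it holds on some translate of the ball. The proof of Theorem 6 uses $F$ only on that ball. ∎

### 3.5 MSA with a Moving Terminal Condition

In both traps the outputs leave every compact subset of $\mathcal C$. This can be prevented by changing only the terminal condition in (3).

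Let $d\ge2$, let $\mathbf X(\theta)$ be the configuration of outputs, and let $y\in\mathcal C$ be a target. For classification, take any $y$ whose loss is as small as desired. Choose $\gamma>0$ and waypoints $z^0=\mathbf X(\theta^0),\dots,z^n=y$ such that consecutive waypoints are at most $\gamma$ apart and the closed $2\gamma$-ball around each lies in $\mathcal C$.

Such waypoints are easy to find. The segment from $z^0$ to $y$ stays in $\mathcal C$ unless some $y^i-y^j$ is a negative multiple of $X_1^i-X_1^j$. In that exceptional case, a detour through one Gaussian random configuration works almost surely.

> **Algorithm 2 (MSA with a moving terminal condition).** Set $j=0$ and repeat for $k=0,1,\dots$
> 1. Solve the state equation with control $\theta^k$.
> 2. If $j<n$ and $|X_1-z^j|\le\gamma$, increase $j$ by one.
> 3. Solve the co-state equation with $P_1=z^j-X_1$.
> 4. Update $\theta$ as in Algorithm 1.

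**Theorem 8.** *Assume (A1)–(A2). For every $\theta^0\in\mathcal U$, every $y\in\mathcal C$ and all small enough $\eta$, the iterates of Algorithm 2 converge in $\mathcal U$, and*

$$|\mathbf X(\theta^k)-y|\le Ce^{-c\eta k}.$$

*The constants and the bound on $\eta$ depend only on $F$, the waypoints, $\gamma$ and $\|\theta^0\|$.*

*Proof.* Let $\mathcal K\subset\mathcal C$ be the union of the $2\gamma$-balls. We claim that

$$\mathbf X(\theta)\in\mathcal K\ \Longrightarrow\ \|D\mathbf X(\theta)^*p\|\ge\frac{c_2|p|}{1+\|\theta\|}\quad\text{for all }p. \tag{15}$$

Indeed, let $\sqrt\tau=c/(1+\|\theta\|)$, so that $\int_{1-\tau}^1|\theta_t|\,dt\le c$. Take $c$ small. For $t\ge1-\tau$, the state then lies in a fixed compact subset of $\mathcal C$, and the co-state ending at $p$ satisfies $|P_t|\ge|p|/2$. By (A2) and compactness, $|\sum_iF(X^i_t)^*P^i_t|\ge c'|p|$ on this interval. Integration gives (15).

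Put $B=(1+\|\theta^0\|)e^{2n\gamma/c_2}$. By (A1) and Gronwall's inequality, the functions $\frac12|\mathbf X(\theta)-z^j|^2$ have bounded, Lipschitz gradients on $\{\|\theta\|\le B+1\}$. Choose $\eta$ so small that steps from $\{\|\theta\|\le B\}$ have length at most one and obey the usual descent inequality.

Let $E$ and $E_+$ be the distances to the current waypoint before and after an update $\theta^+=\theta+\eta g$. Assume inductively that $E\le2\gamma$ and $1+\|\theta\|\le B$. Then $E^2-E_+^2\ge\eta\|g\|^2$. If $E>0$, (15) gives

$$E-E_+\ge\frac{\eta\|g\|^2}{2E}\ge\frac{c_2\|\theta^+-\theta\|}{2(1+\|\theta\|)}\ge\frac{c_2}2\log\frac{1+\|\theta^+\|}{1+\|\theta\|}.$$

The distance starts at zero and increases only when $j$ changes, by at most $\gamma$ each time. Its decrements therefore sum to at most $n\gamma$, which gives $1+\|\theta^+\|\le B$. The switching rule preserves $E\le2\gamma$, and the induction is complete.

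Now (15) gives $E_+^2\le(1-\eta c_2^2/B^2)E^2$. Each intermediate waypoint is left after $O(1/\eta)$ steps, and the distance to the last one decays geometrically. Since $\|g\|\le CE$, the iterates converge. ∎

## 4. Discrete-Time Formulation

A network of depth $N$ is the Euler scheme

$$X_{t+h}=X_t+hF(X_t)\theta_t,\qquad h=1/N,\quad t\in\{0,h,\dots,1-h\}.$$

Read $\int dt$ as $h\sum_t$, also in the norm of $\mathcal U$, and put $\Pi_t=\Pi_{t+h,1}$. Algorithm 1 is then back-propagation with Euclidean step size $\eta N$. The bounds (5) hold when $hr\le1$. Appendix A shows that Lemma 2 holds when $hr\le h_0$, for a constant $h_0\le\frac12$, with $1-t-h$ in place of $1-t$ in the second bound of (b).

**Theorem 9.** *Consider the nine-sample problem of Theorem 5 at depth $N$. There are constants $a,c>0$ such that gradient descent satisfies*

$$J\ge8\qquad\text{at every iteration }k\le(e^{cN}-1)/\eta$$

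*in each of the following cases.*

*(i) The outer weights are trained. The open set, $\delta$ and $\eta_0$ can be those of Theorem 5, independently of $N$.*

*(ii) All weights $(A_t,W_t,b_t)$ are trained, $N$ is large and $\eta\le N^{-7}$. Each layer starts within $N^{-a}$ of $(0,\bar W,\bar b)$. Each input is within $N^{-a}$ of a prescribed point of norm $O(\log N)$.*

*Proof.* (i) Steps 1–3 of the proof of Theorem 5 use the dynamics only through Lemma 2, the bounds (5) and Gronwall's inequality. They therefore hold, with constants independent of $N$, as long as $r\le h_0N$.

Let $k_1$ be the first index with $r_k>h_0N$. By Lemma 3, all steps up to $k_1$ are trapped, and $J\ge8$ before $k_1$. By (13), $e^{r_{k+1}}\le e^{r_k}+2\eta$ for $k<k_1$. Hence

$$\eta k_1>\tfrac12(e^{h_0N}-1)\ge e^{h_0N/2}-1.$$

(ii) Use the parameters $\theta=(A,W-\bar W,b-\bar b)$ and the direction $(S,0,0)$. Write $f(x,\theta_t)=A_t\phi_t(x)$ for layer $t$. Take $\epsilon=N^{-10}$, and define $\delta$, $R$ and the inputs by (9). Then $R=O(\log N)$, and all radii in (9) are inverse powers of $N$. We verify (T1)–(T2) with $\kappa=CN^3$.

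Suppose that $r\le h_0N$ and $\|\Delta\|\le2\epsilon\sqrt\rho$. Then $\rho\le N$ and $\max_t|\Delta_t|\le2N\epsilon$. On the unit ball, the derivatives of $f$ in $(x,\theta)$ up to order two are $O(N)$.

Apply Lemma 2 with $v=S\bar\phi$ and $\nu_t=f(\cdot,\theta_t)-rv$. Since $|\nu_t|_{C^2}\le CN|\Delta_t|$, its hypotheses hold with $N\epsilon$ in place of $\epsilon$. Moreover, $\nu_t=D_\theta f(\cdot,\theta_t)\Delta_t+O(N|\Delta_t|^2)$. We obtain

$$|Z|\le CN\epsilon,\qquad|L\Delta-Z|\le CN^2\epsilon^2,\qquad c\rho^{-1}I\preceq LL^*\preceq CN^2\rho^{-1}I.$$

The lower bound comes from the outer weights alone. The propagators are bounded, so a unit variation of $\theta$ changes the state at rate $O(N)$. The second variation then has a source of integral $O(N^3)$, and $\|D^2Z\|\le CN^3$. This proves (T1).

Estimate (8) holds in every layer. Step 2 is therefore unchanged for the trajectories and for the gradient in $A$. By (8), the gradient of the $i$-th outer loss in $(W_t,b_t)$ is $O(Nq^i\delta e^{-c_1rt})$. The bound (10) also gains a factor $N$, because $D_\theta f$ and its Lipschitz constant in $x$ are $O(N)$. Step 3 thus holds with

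$$\|\mathcal E\|\le CN\delta q/\sqrt\rho,\qquad|s_i\cdot\phi_t(X_t)|\le CN\epsilon,$$

and gives (T2). For large $N$ we have $\epsilon\le c_0\kappa^{-3}$ and $\eta\le c_0\kappa^{-2}$. We conclude as in (i). ∎

Theorem 8, in contrast, holds for all large $N$ with constants independent of $N$. The Gronwall bounds are uniform in $N$. To prove (15), use the last $\lfloor\tau N\rfloor$ layers, which cover a time of at least $\tau/2$ once $N\ge CB^2$. Thus, on almost every problem in case (i), starting from zero, Algorithm 2 reaches any prescribed positive loss in a number of iterations independent of the depth. Gradient descent needs exponentially many.

## 5. Discussion and Related Work

The closest work is that of Barboni et al. (2022). For the model (1) with the square loss, they prove a Polyak–Łojasiewicz inequality whose constant degenerates as the weights grow. They deduce convergence for small initial loss, or after a suitable lifting or rescaling. They also point out that the inequality does not exclude unbounded trajectories with a positive limiting loss. Corollary 7(i) shows that such trajectories fill an open set under their assumptions. Results for mean-field residual networks are similarly conditional on convergence (Lu et al., 2020; Ding et al., 2022) or local (Barboni et al., 2024; Daudin and Delarue, 2025). Gassiat and Suciu (2024) identify divergence to infinity as the remaining obstruction for bracket-generating systems with rough initialization.

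Failures of gradient descent are known for linear networks, where (A2) does not hold. Bartlett et al. (2018) use the identity initialization and symmetric targets with a negative eigenvalue. Shamir (2019) proves a bound exponential in the depth for scalar linear networks. Theorem 9 is a nonlinear counterpart in which no sign or orientation separates the initialization from a solution. Open sets of divergent trajectories for certain finite-dimensional models appear in the recent preprint arXiv:2612.22491. To our knowledge, Theorems 5 and 6 give the first open sets of failure for deep residual networks whose layers can interpolate every configuration of distinct samples.

Several ideas used here come from elsewhere. Logarithmic growth along a ray under the softmax loss is familiar from Soudry et al. (2018). The suppression of one learning signal by another resembles the gradient starvation of Pezeshki et al. (2021). The degree argument in Section 3.1 is the standard obstruction to continuous motion planning (Farber, 2003).

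Algorithm 2 is a first-order form of the continuation method of Sussmann (1993) and Chitour (2006). Bounds of the form (15) are central there and in Gassiat and Suciu (2024). Theorem 8 adapts that argument, and its role here is to show that the trapped problems are easy for another method. The main new ingredients are Lemma 3, which controls a divergent trajectory for all time, and the two constructions.

## 6. Conclusion and Outlook

Smooth and universal layers, a sufficient maximum principle, generic data and a generic initialization do not together guarantee that gradient descent trains a deep residual network. A global convergence theorem must use further properties of the layers or change the algorithm.

Several cases remain undecided. Theorem 5 uses special inner weights, which have positive but small probability under Gaussian sampling. Theorem 6 uses a parameter that contracts several directions at once. Neither theorem covers the Gaussian or Matérn kernel on its own. For fully trained blocks we prove exponential slowness at finite depth, but not permanent failure at infinite depth. We also leave open whether mini-batch noise, or the penalty in the extended MSA of Li et al. (2018), removes these traps.

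## Appendix A. Proof of Lemma 2

We treat continuous time ($h=0$) and discrete time together. Put $g_t=rv+\nu_t$ and $\beta_t=|\nu_t|_{C^2}$.

There are a Euclidean norm $|\cdot|_*$ and a number $h_0\in(0,\frac12]$ such that $|I+\tau M|_*\le e^{-2\lambda\tau}$ for $0\le\tau\le h_0$. If $hr\le h_0$, a linear system with matrix $rM+R_t$ therefore has a propagator from $t$ to $s$ of norm at most

$$C\exp\Big(-2\lambda r(s-t)+C\int_t^s|R|\Big).$$

For $|x|\le a_0$, we have $|Dg_t(x)-rM|\le Cr(a_0+\epsilon^2)+\beta_t$. Fix $a_0$ small and use (5). For small $\epsilon$ we obtain the following fact.

> (∗) If the matrix of a linear system is, at each time, an average of $Dg_t$ over points of $\{|x|\le a_0\}$, then its propagator is bounded by $Ce^{-\lambda r(s-t)}$.

(a) Write $g_t(X)=g_t(0)+\big(\int_0^1Dg_t(\sigma X)\,d\sigma\big)X$. Up to the first exit from $\{|x|\le a_0\}$, (∗) gives

$$|X_t|\le Ce^{-\lambda rt}|X_0|+C\int_0^te^{-\lambda r(t-s)}\big(r|v(0)|+\beta_s\big)ds\le C\epsilon.$$

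Hence there is no exit. If $v(0)=0$, Young's inequality gives $\|X\|\le C|X_0|/\sqrt\rho+C\|\beta\|/\rho\le C\epsilon/\sqrt\rho$.

(b) The first bound is (∗). For the second, use $\Pi_t-I=\int_{t+h}^1\Pi_sDg_s(X_s)\,ds$ and (5).

(c) Write $\dot X_t=Dg_t(X_t)X_t+w_t$. By Taylor's formula and (a),

$$w_t=g_t(X_t)-Dg_t(X_t)X_t=\nu_t(X_t)+O(r\epsilon^2+\beta_t\epsilon).$$

Since $X_1=\Pi_{0,1}X_0+\int_0^1\Pi_tw_t\,dt$, the claim follows from (b) and (5).

(d) The difference $X-X'$ solves a system of the kind in (∗), which gives the first bound. Duhamel's formula then gives

$$|\Pi_t-\Pi'_t|\le C|X_0-X_0'|\int_0^1e^{-\lambda r(1-s)}(r+\beta_s)e^{-\lambda rs}ds\le C\rho e^{-\lambda r}|X_0-X_0'|.$$

(e) By (b), $|\partial_\sigma X_t|\le C$. Differentiating again gives

$$\partial_\sigma^2X_1=\int_0^1\Pi_t\big(D^2g_t[\partial_\sigma X_t,\partial_\sigma X_t]+2D\tilde\nu_t\,\partial_\sigma X_t\big)dt,$$

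which is bounded by (b) and (5). ∎

## Appendix B. Proof of Lemma 3

Constants in this proof depend only on $\Psi$. Near the origin, $U=\sqrt{\Psi-\Psi(0)}$ is Lipschitz and comparable to both $|z|$ and $|\nabla\Psi(z)|$. Also $\nabla\Psi(z)\cdot z\ge cU(z)^2$ there. All points used below lie in this neighbourhood when $c_0$ is small.

Step $0$ is trapped. Assume that steps $0,\dots,k$ are trapped, with $k<k_1$. Consider any one of them, and mark the following step by $+$. Put $u=U(Z)\le C\kappa\epsilon$, $p=\nabla\Psi(Z)$ and $g=V-L^*p$. Then

$$\|g\|^2+\|g-qS\|^2\le C(\kappa^2q^2+\kappa u^2/\rho).$$

In particular $\eta\|g\|\le\epsilon$, so the bound on $D^2Z$ holds along the step.

*The total corrective force.* Since $\eta\kappa^2\le1$, Taylor's formula gives

$$Z^+=Z-\eta LL^*p+\eta LV+O\big(\eta(\kappa q^2+u^2/\rho)\big).$$

As $\eta|LL^*|\le c_0$, we have $\Psi(Z-\eta LL^*p)\le\Psi(Z)-\frac\eta2\|L^*p\|^2$. Hence

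$$U(Z-\eta LL^*p)\le\Big(1-\frac{c\eta}{\kappa\rho}\Big)u.$$

The Taylor remainder is absorbed using $\kappa q\le\epsilon/\rho$ and $u\le Cc_0/\kappa$. This yields

$$u^+\le\Big(1-\frac{c\eta}{\kappa\rho}\Big)u+\frac{C\kappa\epsilon\,\eta q}\rho. \tag{16}$$

Since $\rho^+=\rho+\eta q$ and $u^+\le C\kappa\epsilon$, it follows that

$$\rho^+u^+\le\rho u-\frac{c\eta u}\kappa+C\kappa\epsilon\,\eta q.$$

Summing over the steps gives

$$\sum_{j\le k}\eta u_j\le C\kappa^2\epsilon\,\rho_{k+1}. \tag{17}$$

*The distance from the ray.* By (T1), $p\cdot L\Delta\ge cu^2-C\kappa\epsilon^2u$. Therefore

$$\begin{aligned}\|\Delta^+\|^2-\|\Delta\|^2&=2\eta\big(\langle V-qS,\Delta\rangle-p\cdot L\Delta\big)+\eta^2\|g-qS\|^2\\&\le2\eta\big(\kappa\epsilon^3q+C\kappa\epsilon^2u-cu^2\big)+C\eta^2(\kappa^2q^2+\kappa u^2)\\&\le C\kappa\eta\,(\epsilon^3q+\epsilon^2u).\end{aligned}$$

Summing and using (17), we obtain

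$$\|\Delta_{k+1}\|^2\le\epsilon^4+C\kappa^3\epsilon^3\rho_{k+1}\le\epsilon^2\rho_{k+1}.$$

Thus step $k+1$ is trapped.

Finally, (16) has the form $u_{k+1}\le(1-a_k)u_k+Ca_k\kappa^2\epsilon q_k$, with $a_k=c\eta/(\kappa\rho_k)$. Since $\rho_k\le1+k$, the series $\sum a_k$ diverges. So $q_k\to0$ implies $u_k\to0$. ∎

## Appendix C. The tanh Features

**Proof of Lemma 4.** Form a list containing each of the sixteen vectors in $\{\pm1\}^4$ once, and each of the six vectors with zero sum $n$ more times. Let $n_s$ be the multiplicity of $s$. With $\mathbf 1$ denoting the all-ones vector,

$$G_0:=\sum_sn_sss^\top=(16+8n)I-2n\mathbf 1\mathbf 1^\top,\qquad G_0^{-1}=\frac{I+\frac n8\mathbf 1\mathbf 1^\top}{16+8n}.$$

Let $D=\operatorname{diag}(1,2,3,4)$. For $u\in\mathbb R^4$, the characteristic polynomial of $(I+\mathbf 1u^\top)D$ is

$$\prod_{j=1}^4(z-j)\cdot\Big(1-\sum_{j=1}^4\frac{ju_j}{z-j}\Big).$$

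By partial fractions, we can choose $u$ so that it equals $(z+1)^4$. Put

$$\gamma=\frac{\frac n8\mathbf 1-u}{1+\frac n2},\qquad T=(I-\mathbf 1\gamma^\top)D.$$

Then $(16+8n)G_0^{-1}T=(I+\mathbf 1u^\top)D$, so the eigenvalues of $TG_0^{-1}$ are negative. As $n\to\infty$, each $\gamma_j$ tends to $\frac14$. Fix $n\ge1$ such that all $\gamma_j$ lie in $(0,\frac12)$. Then $T_{jj}>|T_{ij}|$ for $i\ne j$.

For $s\in\{\pm1\}^4$, define

$$\tilde w(s)_j=T_{jj}\,s_j\prod_{i\ne j}\Big(1+s_is_j\frac{T_{ij}}{T_{jj}}\Big),$$

where $s_j$ here denotes a coordinate of $s$. The vector $\tilde w(s)$ has sign vector $s$. Expanding the product shows that $\sum_ss\,\tilde w(s)^\top=16T$.

For every entry $s$ of the list, create $2l$ neurons. Give each of them the column $s$ in $S$ and the inner weight $\Lambda G_0^{-1}\tilde w(s)/n_s$, where $\Lambda>0$. Give half of them bias $1$ and the other half bias $-1$.

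Then $m=2l(16+6n)$ and $\omega_i=2lG_0e_i$, which gives (F1) and (F2). The paired biases give $S\bar\phi(0)=0$ and $\bar\phi(0)\ne0$. Finally,

$$M=32\,l\Lambda\tanh'(1)\,TG_0^{-1},$$

so (F3) holds for large $\Lambda$. The integer $l$ is arbitrary. ∎

**Assumption (A2).** We use a dimension count of the kind in Amir et al. (2023). For the block (2), (A2) says that $\phi(z^1),\dots,\phi(z^K)$ are linearly independent for every $z\in\mathcal C$.

The pairs $(\alpha,z)$ with $\alpha\in\mathbb R^K$, $|\alpha|=1$ and $z\in\mathcal C$ form an analytic manifold of dimension $K(d+1)-1$. For a fixed pair, the function

$$(w,b)\mapsto\sum_i\alpha_i\tanh(w\cdot z^i+b)$$

is analytic and not identically zero, since distinct translates of $\tanh$ have distinct complex poles. It is therefore nonzero almost everywhere.

Suppose that the pairs annihilated by the first $j$ neurons lie in countably many connected analytic submanifolds. Pick one point in each. For almost every choice of the next neuron, its function of $(\alpha,z)$ is nonzero at all these points. Its zeros in each submanifold then lie in countably many connected analytic submanifolds of lower dimension. After $K(d+1)$ neurons no pair remains, and Fubini's theorem completes the argument. ∎
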